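\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{An Elementary Proof of Upper Bounds for the Expected\\
Largest Singular Value of a Gaussian Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang proved that a real $n_1\times\cdots\times n_d$ tensor, $d\ge2$, with
independent standard normal entries has expected largest singular value at most
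$\sqrt{n_1}+\cdots+\sqrt{n_d}$, and gave a companion bound for the largest
$\ell^d$-singular value. We give a short self-contained proof of both bounds,
and improve the second by a factor exponential in $d$. The Gaussian comparison
behind them is reduced to an inequality for the maximum of three numbers, with
no smoothing, differentiation or integration by parts. The argument also
recovers Yang's bounds for the expected largest Z-, H- and M-eigenvalues of
(partially) symmetric Gaussian tensors. For the C-eigenvalue of a
piezoelectric-type Gaussian tensor it gives $(2+\sqrt2)\sqrt n$, and we show
that the bound $3\sqrt n$ stated by Yang fails for large $n$.

\medskip
\noindent{\bf Keywords:} random tensor; singular value; eigenvalue;
Slepian's inequality; resampling
\end{abstract}

\noindent{\bf AMS subject classifications.} 15A18, 15A69, 60E15, 60G15

\section{Introduction}

An $m\times n$ standard Gaussian matrix has expected operator norm at most
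$\sqrt m+\sqrt n$ \cite{chevet,gordon}. The main theorem of Yang
\cite[Theorem 2.1]{yang} extends this to the largest $\ell^2$- and
$\ell^d$-singular values of a standard Gaussian tensor of order $d\ge 2$. Its
proof establishes two increment estimates by induction and applies the
Sudakov--Fernique inequality to each. The real difficulty lies in that
inequality, and quoting Chevet's inequality instead only moves it. The standard
short proof of Sudakov--Fernique is Chatterjee's \cite{chatterjee}; see
\cite{guedon} for the history. It replaces the maximum by a smooth function,
differentiates along a Gaussian path, integrates by parts, and examines the
resulting Hessian. Dartois and McKenna \cite{dartois} avoid Gaussian comparison
by a moment method, but their bound does not reach $2\sqrt n$ for large square
matrices.

This note proves Yang's theorem without those analytic steps. If two
coordinates of a vector receive the same noise, the smaller one cannot affect
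the maximum. Giving it an independent copy of the noise can therefore only
raise the expected maximum. We show that this observation, together with the
fact that a centered Gaussian law is determined by its covariance, yields the
one comparison that is needed. The $\ell^d$ bound then follows from the
$\ell^2$ bound by H\"older's inequality, with a better constant. The whole proof
consists of Lemma~\ref{lem} and the argument directly after it. The rest of the
note treats the eigenvalue bounds of \cite{yang}, one of which needs a
correction.

Several ingredients are classical. The linear process with which we compare is
that of \cite{chevet,gordon,yang}. The statement of Lemma~\ref{lem} is the
expectation form of Slepian's inequality \cite{slepian}, and its proof moves in
finite steps along the usual Gaussian path, in the manner of Lindeberg's
replacement method. The observation about two coordinates is a very special
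case of the extremality of monotone couplings \cite{tchen}. The closest earlier
arguments we know are in the theory of dependence orders \cite{block,muller},
where normal vectors are compared by changing one covariance at a time and
conditioning on the other coordinates. What we have not seen before is the
auxiliary noise used below. It turns every step into the resampling of a shared
summand, and it is removed at the end by scaling.

\section{Main Results}

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. The largest
$\ell^2$- and $\ell^d$-singular values of $\A\in\R^{n_1\times\cdots\times n_d}$
are
\[
\rho(\A):=\max_{\|\bu_j\|=1}\ip{\A}{\bu_1\otimes\cdots\otimes\bu_d},\qquad
\rho_{\ell^d}(\A):=\max_{\|\bu_j\|_d=1}\ip{\A}{\bu_1\otimes\cdots\otimes\bu_d},
\]
where $\bu_j\in\R^{n_j}$. The constant appearing in \cite{yang} is
\[
C_d:=2^{\frac d2}\Big(\pi^{-\frac12}\,
\Gamma\big(\tfrac1{2(d-1)}+1\big)\Big)^{\frac{d-1}d}.
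\]

\begin{theorem}\label{th:main}
If the entries of $\A\in\R^{n_1\times\cdots\times n_d}$ are independent
$N(0,1)$ variables, then
\[
\E\rho(\A)\le\sum_{j=1}^d\sqrt{n_j},\qquad
\E\rho_{\ell^d}(\A)\le\prod_{j=1}^dn_j^{\frac{d-2}{2d}}\sum_{j=1}^d\sqrt{n_j}.
\]
Moreover, $1<2^{d/2}/\sqrt\pi\le C_d\le2^{(d-1)/2}$.
\end{theorem}

This contains \cite[Theorem 2.1]{yang}, in which the second bound carries the
extra factor $C_d$.

For the eigenvalues we use three spaces of real tensors. The space
$\mathbb S^{n^d}$ consists of the symmetric tensors of order $d$ and dimension
$n$. The partially symmetric space $\mathbb S_M^{m\times n\times m\times n}$ is
defined by $\A_{ijkl}=\A_{kjil}=\A_{ilkj}$, and the piezoelectric-type space
$\mathbb S_C^{n\times n\times n}$ by $\A_{ijk}=\A_{ikj}$. The largest Z- and
H-eigenvalues on the first, M-eigenvalue on the second, and C-eigenvalue on the
third are
\begin{align*}
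\rho_z(\A)&:=\max_{\|\bu\|=1}\ip{\A}{\bu^{\otimes d}},&
\rho_m(\A)&:=\max_{\|\bu\|=\|\bv\|=1}\ip{\A}{\bu\otimes\bv\otimes\bu\otimes\bv},\\
\rho_h(\A)&:=\max_{\|\bu\|_d=1}\ip{\A}{\bu^{\otimes d}},&
\rho_c(\A)&:=\max_{\|\bu\|=\|\bv\|=1}\ip{\A}{\bu\otimes\bv\otimes\bv}.
\end{align*}
Gaussian tensors in these spaces are normalized as in \cite{yang}; see
Definition~\ref{def}.

\begin{theorem}\label{th:sym}
For Gaussian tensors $\A\in\mathbb S^{n^d}$ and
$\mathcal B\in\mathbb S_M^{m\times n\times m\times n}$,
\[
\E\rho_z(\A)\le d\sqrt n,\qquad
\E\rho_h(\A)\le d\,C_d\,n^{\frac{d-1}2},\qquad
\E\rho_m(\mathcal B)\le2\sqrt m+2\sqrt n.
\]
\end{theorem}

\begin{theorem}\label{th:piezo}
For a Gaussian tensor $\A\in\mathbb S_C^{n\times n\times n}$,
\[
\E\rho_c(\A)\le(2+\sqrt2)\sqrt n,\qquad
\liminf_{n\to\infty}\frac{\E\rho_c(\A)}{\sqrt n}\ge\frac{4(1+\sqrt2)}3>3.2.
\]
\end{theorem}

Theorem~\ref{th:sym} restates \cite[Theorems 2.2 and 2.3]{yang}.
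Theorem~\ref{th:piezo} shows that the bound $3\sqrt n$ of
\cite[Theorem 2.4]{yang} is false for large $n$, and supplies a valid one.

\subsection{Proofs}

For a random vector $Z$ in $\R^N$, write $M(Z):=\E\max_tZ_t$.

\begin{lemma}\label{lem}
Let $X,Y$ be centered Gaussian vectors in $\R^N$. If the matrix
$(c_{st}):=\Cov X-\Cov Y$ has nonnegative entries and zero diagonal, then
$M(X)\le M(Y)$.
\end{lemma}

\begin{proof}
Take $X$, $Y$ and variables $\xi_{st}\sim N(0,c_{st})$, one for each ordered
pair $s\ne t$, all independent. Define
\[
U_t:=\sum_{s>t}\xi_{ts}+\sum_{s<t}\xi_{st},\qquad
V_t:=\sum_{s\ne t}\xi_{ts}.
\]
Any two coordinates of $U$ share one summand. The coordinates of $V$ have the
same variances as those of $U$, but are independent. Hence
\begin{equation}\label{eq:cov}
\Cov U-\Cov V=(c_{st})=\Cov X-\Cov Y.
\end{equation}

For every integrable $Z$ independent of the $\xi_{st}$, we claim that
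\begin{equation}\label{eq:split}
M(Z+U)\le M(Z+V).
\end{equation}
To pass from $U$ to $V$, take the pairs $s<t$ one at a time and replace
$\xi=\xi_{st}$ by $\xi'=\xi_{ts}$ in coordinate $t$. Conditionally on everything
except $\xi,\xi'$, this changes the maximum from $\max(a+\xi,b+\xi,z)$ to
$\max(a+\xi,b+\xi',z)$, where $a,b,z$ are constants ($z=-\infty$ if $N=2$).
Since $\xi,\xi'$ are i.i.d., both expectations are symmetric in $a,b$, so we may
assume $a\ge b$. Then
\[
\max(a+\xi,\,b+\xi,\,z)=\max(a+\xi,\,z)\le\max(a+\xi,\,b+\xi',\,z),
\]
which proves \eqref{eq:split}.

Now put $Z^i:=\sqrt{k-i}\,X+\sqrt i\,Y$ for $i=0,\dots,k$. By \eqref{eq:cov},
the centered Gaussian vectors $Z^{i-1}+V$ and $Z^i+U$ have the same covariance,
hence the same law. Therefore
\[
M(Z^{i-1}+V)=M(Z^i+U)\le M(Z^i+V),\qquad i=1,\dots,k,
\]
and so $M(\sqrt k\,X+V)\le M(\sqrt k\,Y+V)$. This gives
$M(X)\le M(Y)+2\,\E\|V\|_\infty/\sqrt k$. As $V$ does not depend on $k$, we may
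let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $g\in\R$ and $\bh_j\in\R^{n_j}$ be standard Gaussian, independent of each
other and of $\A$. For a tuple $\bu=(\bu_1,\dots,\bu_d)$ of unit vectors, set
\[
X_\bu:=\ip{\A}{\bu_1\otimes\cdots\otimes\bu_d}+\sqrt{d-1}\,g,\qquad
Y_\bu:=\sum_{j=1}^d\ip{\bh_j}{\bu_j}.
\]
With $r_j:=\ip{\bu_j}{\bv_j}\in[-1,1]$, the difference
$\E X_\bu X_\bv-\E Y_\bu Y_\bv$ equals
\begin{equation}\label{eq:gap}
r_1\cdots r_d+d-1-\sum_{j=1}^dr_j
=\sum_{j=2}^d(1-r_j)(1-r_1\cdots r_{j-1})\ge0,
\end{equation}
where the identity holds by telescoping. It vanishes when $\bu=\bv$. Since
$\E g=0$, Lemma~\ref{lem} gives, for each finite set $T$ of tuples,
\[
\E\max_{\bu\in T}\ip{\A}{\bu_1\otimes\cdots\otimes\bu_d}
\le\E\max_{\bu\in T}Y_\bu\le\sum_{j=1}^d\E\|\bh_j\|\le\sum_{j=1}^d\sqrt{n_j}.
\]
Let $T$ increase to a countable dense set. Monotone convergence gives the first
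bound.

By H\"older's inequality, $\|\bu_j\|\le n_j^{(d-2)/(2d)}\|\bu_j\|_d$. Thus
$\rho_{\ell^d}(\A)\le\rho(\A)\prod_jn_j^{(d-2)/(2d)}$ for every tensor, and the
second bound follows.

Finally, let $p=d/(d-1)\in(1,2]$. The formula
$\E|g|^p=2^{p/2}\pi^{-1/2}\Gamma(\frac{p+1}2)$ shows that
$C_d=2^{(d-1)/2}(\E|g|^p)^{1/p}$. The last factor lies between
$\E|g|=\sqrt{2/\pi}$ and $(\E g^2)^{1/2}=1$.
\end{proof}

This completes the proof of the main theorem. We turn to the eigenvalues,
beginning with a joint form of \cite[Definitions 2.1--2.3]{yang}.

\begin{definition}\label{def}
In each of the three spaces, the symmetry relations divide the index tuples
into classes on which the entries agree. A Gaussian tensor has an independent
$N(0,\sigma^2/|K|)$ value on each class $K$, where $\sigma^2=d$ for
$\mathbb S^{n^d}$ and $\sigma^2=2$ for the other two spaces. Equivalently, it is
$\sigma$ times a standard Gaussian vector of the space, for the Frobenius inner
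product.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
Let $H$ be a continuous centered Gaussian process on a product of unit spheres
in the spaces $\R^{n_j}$, with covariance $\sigma^2\prod_jr_j^{k_j}$ for positive
integers $k_j$. Repeat the preceding proof with
\[
X_\bu=H_\bu/\sigma+\Big(\sum\nolimits_jk_j-1\Big)^{1/2}g,\qquad
Y_\bu=\sum\nolimits_j\sqrt{k_j}\,\ip{\bh_j}{\bu_j},
\]
listing each $r_j$ exactly $k_j$ times in \eqref{eq:gap}. The result is
\begin{equation}\label{eq:mult}
\E\max H\le\sigma\sum\nolimits_j\sqrt{k_jn_j}.
\end{equation}
The processes defining $\rho_z$ and $\rho_m$ have covariances $d\,r_1^d$ and
$2r_1^2r_2^2$, so \eqref{eq:mult} gives their bounds.

If $d=2$, then $\rho_h=\rho_z$ and $C_2>1$. If $d\ge3$, H\"older's inequality
gives $\rho_h\le n^{(d-2)/2}\max(\rho_z,0)$. Since
$\rho_z(\A)\ge\A_{1\cdots1}\sim N(0,d)$,
\[
\E\max(\rho_z(\A),0)\le\E\rho_z(\A)+\E\max(-\A_{1\cdots1},0)
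\le d\sqrt n+\sqrt{d/(2\pi)}\le\tfrac54\,d\sqrt n.
\]
This suffices because $C_d\ge2^{3/2}/\sqrt\pi>5/4$.
\end{proof}

The lower bound in Theorem~\ref{th:piezo} adapts the reduction of a Gaussian
matrix by successive rotations \cite{trotter}. Building a test vector from many
orthogonal increments is an idea from spin glass optimization
\cite{subag,huang}.

\begin{proof}[Proof of Theorem~\ref{th:piezo}]
The process defining $\rho_c$ has covariance $2r_1r_2^2$, so the upper bound is
\eqref{eq:mult}.

For the lower bound, fix $2\le k\le n$. For $1\le l<k$ define two vectors,
depending linearly on the tensor, by
\[
\ba_l:=\sum_{i>l}\Big(\sum_{\max(j,m)=l}\A_{ijm}\Big)\be_i,\qquad
\bb_l:=2\sum_{m>l}\Big(\sum_{\max(i,j)=l}\A_{ijm}\Big)\be_m,
\]
where $\be_1,\dots,\be_n$ is the standard basis. All the inner sums, over all
$l$, involve disjoint classes of entries. In particular, $\ba_l$ and $\bb_l$ each
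have $n-l$ independent centered normal coordinates, of variance $2(2l-1)$ and
$4(2l-1)$ respectively. Let $W_l$ be the subspace of tensors for which
$\ba_s=\bb_s=0$ for all $s\le l$, so that $W_0$ is the whole space.

For $l=1,\dots,k-1$ in turn, transform the current tensor by an orthogonal map
$P$ in the first mode and an orthogonal map $Q$ in the last two modes. Choose
$P,Q$ as measurable functions of the current $\ba_l,\bb_l$, fixing
$\be_1,\dots,\be_l$, with
\[
P\ba_l=\|\ba_l\|\be_{l+1},\qquad Q\bb_l=\|\bb_l\|\be_{l+1}.
\]
For fixed $P,Q$ this transformation is an isometry that preserves $\rho_c$ and
sends $(\ba_s,\bb_s)$ to $(P\ba_s,Q\bb_s)$ for $s\le l$. It therefore preserves
$W_l$ and leaves the previously aligned vectors unchanged.

By induction, after step $l$ the orthogonal projection of the tensor on $W_l$ is
$\sqrt2$ times a standard Gaussian vector of $W_l$. Indeed, before that step
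$\ba_l,\bb_l$ depend only on the projection on $W_{l-1}$, by disjointness. So they
have the laws stated above and are independent of the projection on $W_l$.
Conditionally on them, the step is a fixed isometry of $W_l$.

Let $\A'$ be the final tensor. An entry whose largest index is repeated occurs
in no $\ba_l$ or $\bb_l$. It thus depends only on the projection on $W_{k-1}$ and
has mean zero. The other entries of $\A'$ with all indices at most $k$ sum to
$\sum_{l<k}(\|\ba_l\|+\|\bb_l\|)$; here the factor $2$ in $\bb_l$ accounts for the
entries whose middle index is largest. With
$\bu=(\be_1+\cdots+\be_k)/\sqrt k$, we get
\[
\E\rho_c(\A)\ge\E\ip{\A'}{\bu^{\otimes3}}
=\frac{2+\sqrt2}{k^{3/2}}\sum_{l=1}^{k-1}\sqrt{2l-1}\;\E\chi_{n-l},
\]
where $\chi_q$ is the length of a standard Gaussian vector in $\R^q$. Divide by
$\sqrt n$ and let $n\to\infty$, using $\E\chi_{n-l}/\sqrt n\to1$. Then let
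$k\to\infty$. The right side tends to
$(2+\sqrt2)\int_0^1\sqrt{2x}\,dx=4(1+\sqrt2)/3$.
\end{proof}

\end{document}
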